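# Unbounded Optimization Paths of Tame Losses Converge in Direction and Follow Approximate Regularization Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We connect optimization and regularization paths without assuming convexity or homogeneity. The loss need only be locally Lipschitz, bounded below and *tame*, that is, definable in an o-minimal structure. This includes the training losses of standard deep networks. We treat continuous time gradient descent, and discrete gradient descent on $C^2$ losses when the step size times the Hessian norm stays below a constant $q<1$ along the path.

We prove that every unbounded optimization path converges in direction. At equal training loss, it is within vanishing relative distance of a path of stationary points of $L_2^2$ penalized objectives, whose centers are negligible compared with the norm. The center cannot be held fixed in general, but for convex losses it can. The proof also establishes Thom's gradient conjecture for Euclidean gradient flows in every o-minimal structure on the real field. All the results are asymptotic and come without rates.

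## 1 Introduction

In many learning problems the loss has no minimizer, and the weights found by gradient descent (GD) grow without bound. The implicit bias of GD is then described by the direction of the weights. Soudry et al. [2018] identify this direction for logistic regression on separable data. Suggala et al. [2018] propose to explain such results by comparing the *optimization path* of GD with the *regularization path* of the $L_2^2$ penalized loss. They carry out the comparison for strongly convex losses and for the exponential loss. They ask which convex losses admit such a connection, and whether one exists for the non-convex objectives of deep learning.

One line of work addresses convex losses. Ji et al. [2020] consider linear classification with decreasing convex losses, and show that if either path converges in direction then both do, with the same limit. Wu et al. [2025] show that for any smooth convex loss the angle between the paths is at most $\pi/4$. Paik et al. [2025] compare their penalized objective values.

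A second line replaces convexity by homogeneity. Nacson et al. [2019] and Lyu and Li [2020] relate the limiting directions of homogeneous models to stationary points of a margin problem. Ji and Telgarsky [2020] prove that the direction converges for tame homogeneous networks with exponential or logistic loss, once the training data are fitted. Cai et al. [2025] extend this to nearly homogeneous networks under a strong separability condition.

Without such structure, even the existence of a limiting direction is a form of Thom's gradient conjecture. Kurdyka, Mostowski and Parusiński [2000] prove the conjecture for analytic functions, and Grandjean [2007] treats semialgebraic functions at infinity. Kurdyka and Parusiński [2006] prove it in the plane and in polynomially bounded o-minimal structures. Those structures exclude the exponential function, and hence the logistic loss and softmax. To our knowledge the general o-minimal case has remained open. The recent alignment results of Bégout et al. [2026] concern generic local minimizers.

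Our contributions are the following. For tame, locally Lipschitz losses that are bounded below, we show that every unbounded path of continuous time GD converges in direction and follows an approximate regularization path. Conversely, if the loss has no minimizer, GD started far enough along the exact regularization path stays relatively close to it forever. For convex tame losses without a minimizer, GD follows the exact path from every initialization. These results also hold for discrete GD under a curvature condition. Finally, we obtain the o-minimal gradient conjecture, including for non-smooth functions.

## 2 Tame Loss

Fix an o-minimal structure on the real field, and call a set or function *tame* if it is definable in that structure [van den Dries, 1998]. One such structure contains every finite formula built from arithmetic operations, roots, maxima, $\exp$, $\log$ and the Gaussian distribution function [Wilkie, 1996, Speissegger, 1999].

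Unless stated otherwise, $f:\mathbb R^p\to\mathbb R$ is **tame, locally Lipschitz and bounded below**. We write $\partial f$ for the Clarke subdifferential and $\|\cdot\|$ for the Euclidean or operator norm. An *optimization path* is a curve $\theta:[0,\infty)\to\mathbb R^p$ of either of the following types.

- **(C)** A locally absolutely continuous solution of $\dot\theta(t)\in-\partial f(\theta(t))$, for almost every $t$.
- **(D)** The piecewise linear interpolation $\theta(k\eta)=\theta_k$ of $\theta_{k+1}=\theta_k-\eta\nabla f(\theta_k)$. Here $f$ is $C^2$ and $\eta\|\nabla^2f(\theta(t))\|\le q<1$ along the path.

For a non-convex loss we must compare GD with stationary points of the penalized objective. Even for homogeneous networks, its limiting direction need not be a local maximizer of the margin [Vardi et al., 2022]. We also let the center of the penalty move slightly. An *approximate regularization path* is a tame curve $\tilde\theta(\nu)$, defined for all large $\nu$, such that $\|\tilde\theta(\nu)\|\to\infty$ and

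$$0\in\partial f(\tilde\theta(\nu))+\frac1\nu\big(\tilde\theta(\nu)-\theta_c(\nu)\big),\qquad \|\theta_c(\nu)\|=o(\|\tilde\theta(\nu)\|).\tag{1}$$

Thus $\tilde\theta(\nu)$ is a stationary point of $f(\theta)+\frac1{2\nu}\|\theta-\theta_c(\nu)\|^2$.

**Theorem 1.** *Let $\theta(t)$ be an unbounded optimization path of $f$.*

*i) We have $\|\theta(t)\|\to\infty$, and $\theta(t)/\|\theta(t)\|$ has finite length on some interval $[t_0,\infty)$. In particular, the direction converges.*

*ii) There are an approximate regularization path $\tilde\theta$ and a relation $\nu(t)\to\infty$ such that, for large $t$,*

$$f(\tilde\theta(\nu(t)))=f(\theta(t)),\qquad \|\theta(t)-\tilde\theta(\nu(t))\|=o(\|\theta(t)\|).$$

*iii) There are finitely many tame functions $\Lambda_1,\dots,\Lambda_k$, depending only on $f$, such that $\|\theta(t)\|/\Lambda_i(f(\theta(t)))\to1$ for some $i$.*

By part iii), the initialization and step size affect the limiting trade-off between norm and loss only through a finite choice. The next Lemma shows that the moving center in (1) is necessary.

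**Lemma 1.** *On $\mathbb R^2$, let $f=1/F$, where*

$$F(x,y)=(1+x^2+y^2)^{1/2}+x\,(1+x^2+y^2)^{-1/4}.$$

*Some unbounded path of type (C) has a limiting direction other than $(\pm1,0)$. For any fixed center, the stationary points of the penalized objectives can escape to infinity only in the directions $(\pm1,0)$.*

**Idea of the proof.** In logarithmic polar coordinates, we first relabel the values of the loss so that they stay within a bounded distance of $\log\|\theta(t)\|$. The direction then moves like a gradient flow on the sphere with a time-dependent potential. We desingularize this potential separately on each sphere. The resulting function can be so steep that the motion of its level sets destroys monotonicity. However, the speed of that motion is bounded by an integrable function $\lambda$. Capping the slope of the desingularizing function at $1/\lambda$ restores monotonicity up to an integrable error.

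### 2.1 From Regularization to Optimization

Suppose $f$ has no minimizer, and let

$$\underline\theta(\nu)\in\operatorname*{argmin}_\theta\ f(\theta)+\frac1{2\nu}\|\theta\|^2\tag{2}$$

be any tame selection of global minimizers. Its norm diverges, and by tameness its direction has a limit $\underline u$.

**Theorem 2.** *Suppose $f$ has no minimizer. In case (D), fix $\eta$ and $q$. For every $\delta>0$ and all sufficiently large $\nu_0$, every optimization path started at $\underline\theta(\nu_0)$ satisfies $f(\theta(t))\to\inf f$ and*

$$\|\theta(t)-\underline\theta(\nu(t))\|\le\delta\,\|\underline\theta(\nu(t))\|\qquad\text{for all }t\ge0,$$

*where $\nu(t)\ge\nu_0$ is defined by $f(\underline\theta(\nu(t)))=f(\theta(t))$.*

**Corollary 3.** *Suppose $f$ has no minimizer. If all paths of type (C) with $f(\theta(t))\to\inf f$ have the same limiting direction, then that direction is $\underline u$.*

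So when the implicit bias of successful training does not depend on the initialization, it is the bias of global $L_2^2$ regularization, even for a non-convex loss.

## 3 Consequences for Directional Convergence

### 3.1 Deep Networks

Consider a network composed of finitely many of the following operations: sums, products, ReLU, max-pooling, sigmoid, tanh, GELU, softmax, and normalization with a positive stabilizing constant. Biases, skip connections and attention are therefore allowed. On a finite sample, its squared, exponential, logistic and cross-entropy losses are tame, locally Lipschitz and non-negative.

**Corollary 4.** *For any such network, loss and sample, every unbounded path of continuous time GD satisfies all the conclusions of Theorem 1.*

**Comparison with homogeneous networks.** Ji and Telgarsky [2020] and Cai et al. [2025] control the direction through a smoothed margin, which is built from the homogeneity of the network and the tail of the loss. Our control function is built from tameness alone. Corollary 4 needs no homogeneity or separability, and the training loss need not tend to its infimum. Those works give more explicit information in their settings, such as margin conditions for the limit.

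### 3.2 The Gradient Conjecture

The same argument applies at a finite limit point.

**Theorem 5.** *Let $f$ be tame and locally Lipschitz on a tame open set $U\subseteq\mathbb R^p$; it need not be bounded below. Let $\theta:[0,T)\to U$, with $T\le\infty$, be a locally absolutely continuous solution of $\dot\theta\in-\partial f(\theta)$. Suppose $\theta(t)\to\theta_\infty\in\mathbb R^p$ as $t\to T$, and $\theta(t)\ne\theta_\infty$ for $t<T$. Then the curve*

$$\frac{\theta(t)-\theta_\infty}{\|\theta(t)-\theta_\infty\|}$$

*has finite length, and therefore converges.*

Since the o-minimal structure is arbitrary, this removes the assumption of polynomial boundedness from the theorem of Kurdyka and Parusiński [2006].

## 4 Convex Loss

For convex losses the center can be fixed at the initialization, as in Suggala et al. [2018].

**Theorem 6.** *Let $f$ be convex, tame and bounded below, with no minimizer. Let $\theta(t)$ be any optimization path started at $\theta_0$, and let $\underline\theta(\nu)$ minimize $f(\theta)+\frac1{2\nu}\|\theta-\theta_0\|^2$. For large $t$, choose $\nu(t)$ so that the two paths have equal loss. Then*

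$$\|\theta(t)-\underline\theta(\nu(t))\|=o(\|\theta(t)\|),$$

*and both paths converge to the same direction.*

**Comparison with earlier bounds.** For these losses, the angle $\pi/4$ of Wu et al. [2025] improves to zero in the limit. For binary linear classification, the agreement of directions can also be deduced from Ji et al. [2020] and tameness. Theorem 6 needs no linear prediction structure.

The absence of a minimizer matters. Suggala et al. [2018, Lemma 1] give a tame convex function on a half-plane whose two paths end at different minimizers.

## 5 Summary and Future Work

For tame losses, we showed that unbounded optimization paths converge in direction and follow approximate regularization paths. The comparison is with the exact path when the loss is convex. It also holds for the exact path, up to an arbitrarily small relative error, when GD starts far enough along that path.

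Our estimates are relative to the norm. They say nothing about groups of weights that grow more slowly than the norm, and they do not by themselves bound the test risk. A comparison at these finer scales would be useful. Larger step sizes, stochastic gradients and mirror descent also remain to be studied.

# Supplementary Material

## A Proof of Theorem 1

### A.1 Preliminaries

An o-minimal structure on the real field remains o-minimal when $\exp$ is added [Speissegger, 1999], so we assume that $\exp$ is tame. Sets and functions defined from tame ones by first-order formulas are tame. This covers suprema, limits, derivatives and the graph of $\partial f$.

We use four standard facts. The first three are in van den Dries [1998]. The last is from Davis et al. [2020, Theorem 5.8], building on Bolte et al. [2007].

- **(O1) Monotonicity.** The domain of a tame function of one variable splits into finitely many points and open intervals. On each interval the function is $C^1$, and its derivative is everywhere positive, everywhere negative or zero. In a tame family, the number of pieces is bounded and their endpoints can be chosen tamely.
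- **(O2) Choice.** A tame family of nonempty sets has a tame selection.
- **(O3) Cells.** Take finitely many tame functions on, and tame subsets of, a half-strip $(\rho_1,\infty)\times[-K,K]$. For large $\rho$ there are tame $C^1$ functions $-K=\gamma_0(\rho)<\dots<\gamma_n(\rho)=K$ with the following properties. Each given function is $C^1$ along every graph and on every open *band* between consecutive graphs. Each band is contained in, or disjoint from, each given subset.
- **(O4) Chain rule.** If $f$ is tame and locally Lipschitz and $x(t)$ is absolutely continuous, then for almost every $t$ we have $(f\circ x)'=\langle\xi,x'\rangle$ for all $\xi\in\partial f(x)$.

By (O1), in a tame family of curves with uniformly bounded diameters, the integrals $\int\|x'\|_1$ are uniformly bounded. We refer to this as the *length bound*.

Call a function *negligible* if it is tame, positive, non-increasing and integrable on some half-line $[\rho_0,\infty)$. Such functions tend to zero. Sums, shifts and positive multiples of negligible functions are negligible.

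We need two auxiliary Lemmas, proved in Appendix E. The first uses a selection argument of the kind found in Kurdyka and Parusiński [2006] and Daniilidis and Drusvyatskiy [2017]. The second is a parametric form of the argument of Kurdyka [1998] and D'Acunto and Kurdyka [2006].

**Lemma 2.** *Let $\mathcal E$ be a tame set. Let $\rho:\mathcal E\to\mathbb R$, $P,Q:\mathcal E\to[0,\infty)$ and $w:\mathcal E\to\mathbb R^k$ be tame, with $w$ bounded. Call a tame curve in $\mathcal E$ a section if it is parametrized by $\rho$ on a half-line. Suppose every section satisfies $P\le Q\|w'\|_1$ for large $\rho$. Then there is a negligible $\epsilon$ such that $P\le\epsilon(\rho)Q$ at every point of $\mathcal E$ with large $\rho$.*

**Lemma 3.** *Let $(\mathcal E_y)$ be a tame family of sets of triples $(x,z,\xi)\in\mathbb R^k\times\mathbb R\times\mathbb R^k$, whose projections onto $x$ have uniformly bounded diameters. Suppose every tame curve in $\mathcal E_y$ satisfies $z'=\langle\xi,x'\rangle$ with finitely many exceptions. Then there is a bounded tame function $\psi(y,z)$, absolutely continuous and non-decreasing in $z$, with the following property. For each $y$ and all but finitely many $z$,*

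$$\|\xi\|\,\psi_z(y,z)\ge1\qquad\text{whenever }(x,z,\xi)\in\mathcal E_y.$$

### A.2 Polar Coordinates

A *field* is a tame set of tuples $(\rho,\omega,v,a,b)\in\mathbb R\times S^{p-1}\times\mathbb R\times\mathbb R\times\mathbb R^p$ in which every tame curve satisfies, with finitely many exceptions,

$$v'=a\rho'+\langle b,\omega'\rangle.\tag{3}$$

The field of $f$ is obtained by taking every $\theta\neq0$ and every $g\in-\partial f(\theta)$, and setting

$$r=\|\theta\|,\quad\rho=\log r,\quad\omega=\theta/r,\quad v=-f(\theta),\quad rg=a\omega+b,\quad b\perp\omega.$$

Along a tame curve, (3) holds almost everywhere by (O4). The exceptional set is tame, and hence finite.

Fix $q\in[0,1)$ and a negligible $\epsilon_0$. A *trajectory* of a field is a locally absolutely continuous curve $(\rho,\omega,v)$ on $[t_0,T)$, with $T\le\infty$, that has the following property. For almost every $t$, there are $(a,b)$ completing it to a point of the field, a number $h>0$ and a vector $(\alpha,\beta)$ such that

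$$(\dot\rho,\dot\omega)=h(\alpha,\beta),\qquad\dot v=a\dot\rho+\langle b,\dot\omega\rangle,\qquad\|(\alpha,\beta)-(a,b)\|\le q\|(\alpha,\beta)\|,\tag{4}$$

and, whenever $\rho$ lies in the domain of $\epsilon_0$,

$$|\alpha-a|\le\epsilon_0(\rho)\|(\alpha,\beta)\|,\qquad\|\beta-b\|\le q\|\beta\|+\epsilon_0(\rho)|\alpha|.\tag{5}$$

For continuous time GD we will simply have $(\alpha,\beta)=(a,b)$. From (4),

$$(1-q)\|(\alpha,\beta)\|\le\|(a,b)\|\le2\|(\alpha,\beta)\|,\qquad\dot v\ge(1-q)h\|(\alpha,\beta)\|^2.\tag{6}$$

So $v$ is non-decreasing, and the velocity vanishes almost everywhere on $\{\dot v=0\}$. The next Lemma is also proved in Appendix E.

**Lemma 4.** *An optimization path is a trajectory of the field of $f$ on any interval where it avoids the origin. Given an upper bound on the initial loss, and given $\eta,q$ in case (D), one $\epsilon_0$ serves for all such paths. An unbounded path eventually avoids the origin.*

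**Relabeling.** Let $R$ be tame and $C^1$, with $R'>0$ on an open interval. Restrict $v$ to this interval and replace it by $s=R(v)$. Multiply $a,b,\alpha,\beta$ by $R'(v)$, and divide $h$ by $R'(v)$. This preserves (3)–(6). After relabeling we write

$$z=s-\rho,\qquad B=\|b\|.$$

Then sections and trajectories satisfy, respectively,

$$z'=a-1+\langle b,\omega'\rangle,\qquad\dot z=h\big((a-1)\alpha+\langle b,\beta\rangle\big).\tag{7}$$

### A.3 A Control Function for the Direction

The use of a bounded control function goes back to Kurdyka et al. [2000]. The new ingredient is its construction in Steps 2 and 3 below.

**Lemma 5.** *Fix a relabeled field, $K>0$, $q$ and $\epsilon_0$. There are $\rho_0$, $c>0$, a negligible $\epsilon$, and a bounded, locally Lipschitz function $\Phi(\rho,z)$ on the strip $\{\rho>\rho_0,\ |z|\le K\}$ such that the following hold. The function $\Phi$ is non-decreasing in $z$, and $\Phi(\rho,0)=0$. Every point of the field over the strip satisfies*

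$$|a-1|\le\epsilon(\rho)(1+B).\tag{8}$$

*Almost everywhere on any time interval spent in the strip, every trajectory satisfies*

$$\dot z\ge h\big(cB^2-\epsilon(\rho)\big),\qquad\dot z\ge-\epsilon(\rho)\dot s,\tag{9}$$

$$\|\dot\omega\|\le\frac d{dt}\Phi(\rho,z)+\epsilon(\rho)\dot s.\tag{10}$$

**Proof.** Throughout, $\rho$ is large. The positive constants $c,C$ may change from line to line. Neither they nor the threshold for $\rho$ depend on the trajectory.

**Step 1: basic estimates.** By (7), every section over the strip satisfies $|a-1|\le|z'|+B\|\omega'\|$. Lemma 2 with $w=(z,\omega)$ gives (8) for some negligible $\epsilon_1$. In particular $c\le\|(a,b)\|\le C(1+B)$, so (6) gives

$$|\alpha|\le C(1+B),\qquad h\le C\dot s.\tag{11}$$

Put $e=\epsilon_0|\alpha|\le C\epsilon_0(1+B)$. From (5),

$$(1-q)\|\beta\|\le B+e,\qquad B\le2\|\beta\|+e,\qquad\langle b,\beta\rangle\ge(1-q)\|\beta\|^2-e\|\beta\|.$$

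Young's inequality gives $\langle b,\beta\rangle\ge cB^2-Ce^2$. Since $\epsilon_0\to0$, we obtain

$$\|\beta\|\le C(B+\epsilon_0),\qquad\langle b,\beta\rangle\ge cB^2-C\epsilon_0^2.\tag{12}$$

Substituting in (7) yields $\dot z\ge h\big(cB^2-C(\epsilon_0+\epsilon_1)\big)$. Together with (11), this proves (9).

**Step 2: the speed of the level sets.** Apply Lemma 3 with parameter $y=\rho$ and triples $(\omega,z,b)$. Adding $z$ to the resulting function gives a bounded tame $\psi(\rho,z)$ on the strip. The exceptional set in Lemma 3 has finite fibers, so it contains no band. By (O3), we can therefore choose bands on which $\psi$ is $C^1$, $\psi_z\ge1$, and

$$B\psi_z\ge1\tag{13}$$

at every point of the field over them.

On the bands define $\sigma=-\psi_\rho/\psi_z$. Along a section, the total derivative of $\psi$ is $\psi'=\psi_z(z'-\sigma)$. By (7) and (13),

$$|a-1-\sigma|=\left|\frac{\psi'}{\psi_z}-\langle b,\omega'\rangle\right|\le B\big(|\psi'|+\|\omega'\|\big).$$

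Lemma 2 with $w=(\psi,\omega)$ gives a negligible $\lambda\ge\epsilon_0$ such that, over the bands,

$$|a-1-\sigma|\le\lambda(\rho)B.\tag{14}$$

We keep this $\lambda$ fixed from now on.

**Step 3: capping the slope.** Define

$$\Phi(\rho,z)=\int_0^z\min\{\psi_z(\rho,u),\,1/\lambda(\rho)\}\,du.$$

By (O1), this is a sum of a bounded number of increments of $\psi$ and of $z/\lambda$, over intervals with tame endpoints. So $\Phi$ is tame. It is bounded because $\psi$ is. Refine the bands so that $\Phi$ is $C^1$ on every band and along every graph $\gamma_i$.

Along a tame curve $z(\rho)$ in a band,

$$\Phi_\rho+\sigma\Phi_z=\Phi'-\frac{\Phi_z}{\psi_z}\psi',\qquad0\le\frac{\Phi_z}{\psi_z}\le1.$$

Along a section over a graph $\gamma_i$, (7) gives $a-1-\gamma_i'=-\langle b,\omega'\rangle$. Also, $\Phi(\rho,\gamma_i(\rho))$ is a bounded tame function of $\rho$. Lemma 2 therefore provides one negligible $\mu\ge\lambda$ such that

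$$|\Phi_\rho+\sigma\Phi_z|\le\mu\qquad\text{on the bands},\tag{15}$$

$$|a-1-\gamma_i'|\le\mu B,\qquad\Big|\frac d{d\rho}\Phi(\rho,\gamma_i(\rho))\Big|\le\mu\qquad\text{over the graphs}.\tag{16}$$

We will not need any bound on $\mu/\lambda$.

We next check that $\Phi$ is locally Lipschitz. It is $1/\lambda$-Lipschitz in $z$. Applying Lemma 2 to the identity $\Phi_\rho=\Phi'-\Phi_zz'$ gives $|\Phi_\rho|\le1+1/\lambda$ on the bands. Hence $\Phi$ is locally Lipschitz along the curves $z=(1-u)\gamma_i(\rho)+u\gamma_{i+1}(\rho)$, uniformly in $u\in(0,1)$. By continuity in $z$, this extends to $u\in[0,1]$. Two nearby points can be joined by following one such curve and then moving in $z$, which proves the claim. In particular, $\Phi$ is locally absolutely continuous along trajectories.

**Step 4: the derivative along a trajectory.** At almost every time when $(\rho,z)$ lies in a band, (7) gives

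$$\frac1h\frac{d\Phi}{dt}=(\Phi_\rho+\sigma\Phi_z)\alpha+\Phi_z\big((a-1-\sigma)\alpha+\langle b,\beta\rangle\big).$$

By (11), (12), (14) and Young's inequality,

$$(a-1-\sigma)\alpha+\langle b,\beta\rangle\ \ge\ cB^2-C\lambda^2-C\lambda B(1+B)\ \ge\ \tfrac c2B^2-C\lambda^2.$$

By (13) and the definition of $\Phi$,

$$\Phi_zB^2\ge\min\{B,B^2/\lambda\}\ge B-\lambda,\qquad\Phi_z\lambda^2\le\lambda.$$

The remaining term is at least $-C\mu(1+B)$, by (11) and (15). Since $\mu\to0$, we conclude that

$$\frac{d\Phi}{dt}\ge h(cB-C\mu).\tag{17}$$

Now consider the times when $z=\gamma_i(\rho)$. Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. So at almost all these times $\dot z=\gamma_i'\dot\rho$, and

$$0=(a-1-\gamma_i')\alpha+\langle b,\beta\rangle\ge cB^2-C\mu^2-C\mu B(1+B).$$

This forces $B\le C\mu$. For the same reason, $\frac{d\Phi}{dt}=\dot\rho\,\frac d{d\rho}\Phi(\rho,\gamma_i(\rho))\ge-Ch\mu$. Thus (17) holds at these times too, with a larger $C$.

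Finally, (11), (12) and (17) give

$$\|\dot\omega\|=h\|\beta\|\le Ch(B+\mu)\le C'\frac{d\Phi}{dt}+C''\mu\dot s.$$

Replacing $\Phi$ by $C'\Phi$ and enlarging $\epsilon$ proves (10). ∎

### A.4 Unbounded Trajectories Stay in a Strip

**Lemma 6.** *Suppose a trajectory of a field has $\sup_t\rho(t)=\infty$. Then there is a relabeling, valid for $t$ near $T$, under which $s(t)\to\infty$ and $z(t)$ converges to a finite limit. Moreover, $\rho(t)\to\infty$ and $\omega(t)$ has finite length.*

**Proof.** Let $v_\infty=\lim_{t\to T}v(t)\le\infty$. We have $v(t)<v_\infty$ for all $t$, since otherwise (6) would make the trajectory eventually constant. Call a point of the field *$\kappa$-radial* if $|a|>\kappa\|b\|$.

**Step 1: the trajectory meets radial points.** Apply Lemma 3 to the triples $((\rho,\omega),v,(a,b))$ with $\rho\in[y,y+1]$. While the trajectory is in this slab, (6) gives

$$\|(\dot\rho,\dot\omega)\|\le\frac2{1-q}\,\psi_v(y,v)\,\dot v.$$

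The finitely many exceptional values of $v$ do not matter, because the velocity vanishes at almost every time spent at them. Since $v$ is monotone and $\psi$ is bounded, the total length spent in any such slab is at most a constant $L$.

The trajectory crosses every slab with large $y$. In each of them there is therefore a set of times of positive measure with $|\alpha|>\|(\alpha,\beta)\|/(2L)$. Once $\epsilon_0\le1/(4L)$, (5) and (6) show that the corresponding points are $\kappa$-radial, with $\kappa=1/(8L)$. We obtain times $t_j\to T$ at which the point is $\kappa$-radial and $\rho(t_j)\to\infty$.

**Step 2: radial points lie near finitely many curves.** This step holds for any $\kappa>0$. Let $E_v$ be the set of $\rho$ for which some $\kappa$-radial point has coordinates $(\rho,v)$. Select such a point tamely. At fixed $v$, (3) gives $0=a+\langle b,\partial_\rho\omega\rangle$. Thus $\|\partial_\rho\omega\|>\kappa$ on $E_v$, with finitely many exceptions. By the length bound, $E_v$ has measure at most a constant $C_1$.

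By (O1), the $v$-axis splits into finitely many points and open intervals with the following property. On each interval, $E_v$ has a fixed number of components, whose midpoints $R_i(v)$ are $C^1$ with derivatives of constant sign. Every $\kappa$-radial point over such an interval satisfies

$$|\rho-R_i(v)|\le C_1\qquad\text{for some }i.\tag{18}$$

Along a subsequence of the $t_j$, one function $R=R_i$ satisfies (18). Hence $R(v)\to\infty$ as $v\uparrow v_\infty$, and $R'>0$. Relabel by $R$. Then $s(t)\to\infty$, and $|z(t_j)|\le C_1$ along the subsequence.

**Step 3: trapping.** Each difference $R-R_i$ has a finite or infinite limit as $v\uparrow v_\infty$. Choose $K$ larger than $C_1+1$ plus the largest absolute value of a finite limit. By (18), for $v$ near $v_\infty$ no $\kappa$-radial point has $K\le|z|\le K+1$.

Apply Lemma 5 with $K+1$ in place of $K$. At late times with $K\le|z|\le K+1$, the value $\rho=s-z$ is large, and (8) gives

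$$\kappa B\ge|a|\ge1-\tfrac12(1+B).$$

So $B\ge1/(2\kappa+1)$, and (9) gives $\dot z\ge0$. Thus at late times $z$ cannot decrease within $[-K-1,-K]$ or within $[K,K+1]$. Since $z$ returns to $[-C_1,C_1]$ at times tending to $T$, it eventually stays in $[-K,K]$. In particular, $\rho\to\infty$.

**Step 4: integration.** Over late times,

$$\int\epsilon(\rho)\dot s\,dt\le\int\epsilon(s-K)\,ds<\infty.$$

Since $\Phi$ is bounded, (10) shows that $\omega$ has finite length. By (9), $z+\int\epsilon(\rho)\dot s\,dt$ is non-decreasing. It is also bounded, so $z$ converges. ∎

### A.5 Main Proof

**Part i).** This follows from Lemmas 4 and 6. We keep the relabeling of Lemma 6, and write $u=\lim\omega(t)$ and $z_\infty=\lim z(t)$.

**Part ii).** We have $\int\|\dot\omega\|<\infty$ and $\int|\dot\rho|=\infty$. So there are times tending to infinity along which $\|\beta\|/|\alpha|\to0$. Along them, (5) gives $B/|a|\to0$, and then (8) gives $B\to0$.

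Let $d(s)$ be the infimum of $B+\|\omega-u\|+|z-z_\infty|$ over the points of the relabeled field with value $s$. This tame function tends to zero along a sequence $s\to\infty$, so $d(s)\to0$ by (O1). By (O2), select for each large $s$ a point at which the sum is at most $d(s)+1/s$. Along this tame curve,

$$B\to0,\qquad\omega\to u,\qquad z\to z_\infty,\qquad a\to1,$$

where the last limit follows from (8).

The selected point comes from $\tilde\theta=r\omega$ and $g=(a\omega+b)/(rR'(v))\in-\partial f(\tilde\theta)$. Set

$$\nu=\frac{r^2R'(v)}a,\qquad\theta_c=-\frac{rb}a.$$

Then $\nu g=\tilde\theta-\theta_c$ and $\|\theta_c\|/r\to0$, which is (1).

Since $f$ is bounded below, $v=R^{-1}(s)$ is a bounded tame function for large $s$. Its derivative $1/R'(v)$ therefore tends to zero. Hence $\nu\to\infty$, and by (O1) we can use $\nu$ as the parameter of the curve.

Let $\nu(t)$ be the value corresponding to $s(t)$. Then $\theta(t)$ and $\tilde\theta(\nu(t))$ have equal loss. Both have log-norm $s(t)-z_\infty+o(1)$ and direction $u+o(1)$. This proves ii).

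**Part iii).** Take the functions $R_i$ from Step 2 of Lemma 6 with $\kappa=1$. There are finitely many, and they depend only on $f$. The curve constructed in part ii) eventually consists of $1$-radial points. Being tame, it eventually satisfies (18) for a single function $R$, which must increase to infinity.

Relabel the original field by this $R$. Along the curve, $|z|\le C_1$, so $z$ has a limit $z^*$. Also $B/|a|\to0$, so $B\to0$ by (8). By part ii),

$$\|\theta(t)\|\sim\exp\big(R(-f(\theta(t)))-z^*\big).$$

It remains to show that each $R$ allows only finitely many values of $z^*$. Let $Z(\rho,\delta)$ be the set of $z\in[-C_1,C_1]$ for which some point with coordinates $(\rho,z)$ has $B\le\delta$. It has at most $N$ components, with $N$ independent of $\rho$ and $\delta$. By Lemma 3, $\psi_z\ge1/\delta$ almost everywhere on it, so its measure is at most $C\delta$.

Suppose $N+1$ curves had distinct limits $z^*$, and parametrize them by $\rho$. For small $\delta$ and large $\rho$, their values of $z$ would lie in distinct components of $Z(\rho,\delta)$. This is a contradiction. ∎

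## B Proof of Theorem 2

Comparing (2) with any fixed point shows that $f(\underline\theta(\nu))\to\inf f$. The infimum is not attained, so $\|\underline\theta(\nu)\|\to\infty$. By (O1), both $-f(\underline\theta(\nu))$ and $\|\underline\theta(\nu)\|$ are eventually $C^1$ with positive derivatives. We may therefore relabel by the function $R$ defined by

$$R\big(-f(\underline\theta(\nu))\big)=\log\|\underline\theta(\nu)\|.$$

The point $\underline\theta(\nu)$ has the smallest norm among points with the same loss. Hence $z\le0$ throughout the relabeled field, that is, $\rho\ge s$.

A path started at $\underline\theta(\nu_0)$ has initial loss at most $f(0)$, and it begins at $z=0$ and $s_0=\log\|\underline\theta(\nu_0)\|$. It avoids the origin, because its loss never increases. By Lemma 4, we can apply Lemma 5 with $K=1$ to all these paths at once. Put $\delta_0=\int_{s_0}^\infty\epsilon$, which tends to zero as $\nu_0\to\infty$.

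As long as $z\ge-1$, (9) gives $z\ge-\delta_0$. So if $\delta_0<1$, the path never leaves the strip. The function $\Phi$ is zero at the start and non-positive afterwards. By (10), the total length of $\omega$ is at most $\delta_0$. It follows that

$$1\le\frac{\|\theta(t)\|}{\|\underline\theta(\nu(t))\|}\le e^{\delta_0},$$

and that the two directions differ by at most

$$\delta_0+2\sup_{\nu\ge\nu_0}\left\|\frac{\underline\theta(\nu)}{\|\underline\theta(\nu)\|}-\underline u\right\|.$$

For large $\nu_0$, this gives the claimed distance bound.

Suppose $s(t)$ stayed bounded. Then $r$ and $R'(v)$ would be bounded along the path, and (8) would bound $\|g\|$ away from zero. By (19) below, $f$ would decrease at a rate bounded away from zero, which is impossible. So $s(t)\to\infty$ and $f(\theta(t))\to\inf f$. ∎

**Proof of Corollary 3.** A path of type (C) exists from every starting point. Local existence is standard, because $\partial f$ is upper semicontinuous with nonempty compact convex values. The bound $\int\|\dot\theta\|^2\le f(\theta(0))-\inf f$ rules out blow-up in finite time. By Theorems 1 and 2, the common limiting direction is arbitrarily close to $\underline u$. ∎

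## C Proof of Theorem 5

For $\theta\in U\setminus\{\theta_\infty\}$ and $g\in-\partial f(\theta)$, set

$$r=\|\theta-\theta_\infty\|,\quad\rho=-\log r,\quad\omega=\frac{\theta-\theta_\infty}r,\quad v=-f(\theta),\quad rg=-a\omega+b,\quad b\perp\omega.$$

Along a curve, $\theta'=r(-\omega\rho'+\omega')$. The chain rule (O4) is local, so these tuples form a field.

Taking $g=\dot\theta$ gives $(\dot\rho,\dot\omega)=r^{-2}(a,b)$. The solution is therefore a trajectory, with $q=0$ and any $\epsilon_0$. It satisfies $\rho\to\infty$, so Lemma 6 shows that $\omega$ has finite length. ∎

## D Proof of Theorem 6

By (19) below, $\int\|g\|^2dt<\infty$. If the path were bounded, it would have a cluster point with $0\in\partial f$, which would be a minimizer. So the path is unbounded, and Theorem 1 applies.

The function $\nu\mapsto f(\underline\theta(\nu))$ is continuous, with limits $f(\theta_0)$ at zero and $\inf f$ at infinity. Hence $\nu(t)$ exists for large $t$.

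Let $\mathcal K_t=\{\theta:f(\theta)\le f(\theta(t))\}$. A minimizer of a penalized objective is the projection of its center onto its own sublevel set. So $\underline\theta(\nu(t))$ is the projection of $\theta_0$ onto $\mathcal K_t$. Let $\tilde\theta$ be the point of equal loss supplied by Theorem 1. By convexity, (1) says that it minimizes the objective with center $\theta_c$, so it is the projection of $\theta_c$ onto $\mathcal K_t$.

Projection onto a closed convex set is non-expansive. Therefore

$$\|\theta(t)-\underline\theta(\nu(t))\|\le\|\theta(t)-\tilde\theta\|+\|\theta_c-\theta_0\|=o(\|\theta(t)\|).$$

In particular, $\nu(t)\to\infty$. The direction of $\theta(t)$ converges by Theorem 1, and that of $\underline\theta(\nu)$ converges by (O1). The display shows that the limits agree. ∎

## E Proofs of Auxiliary Lemmas

### E.1 Proof of Lemma 1

The function $F$ is smooth, positive and semialgebraic, and $-\nabla f$ is a positive multiple of $\nabla F$. In polar coordinates $(r,\varphi)$,

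$$\partial_rF=1+O(r^{-1/2}),\qquad r^{-1}\partial_\varphi F=-(1+r^2)^{-1/4}\sin\varphi.$$

Start at $\varphi=\pi/2$ and a large radius $r_0$. Then $r$ increases to infinity and $|d\varphi/dr|\le2r^{-3/2}$. The limiting angle is thus within $4r_0^{-1/2}$ of $\pi/2$.

At a stationary point with fixed center $\theta_c$, the vector $\nabla F$ is parallel to $\theta-\theta_c$. The ratio of the tangential and radial components of $\theta-\theta_c$ is $O(1/r)$. Hence $\sin\varphi=O(r^{-1/2})$. ∎

### E.2 Proof of Lemma 2

Discard the points with $P=0$. If $\rho$ is bounded above on what remains, there is nothing to prove. Otherwise its range contains a half-line.

Let $\epsilon(\rho)>0$ be the supremum of $\min\{1,P/Q\}$ over the fiber of $\rho$, with the convention $P/0=\infty$. By (O2), choose a section on which $\min\{1,P/Q\}\ge\epsilon/2$. The hypothesis gives $\epsilon\le2\|w'\|_1$ for large $\rho$.

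Along the section, the coordinates of $w$ are bounded and eventually monotone. So $\epsilon$ is integrable. Being tame and positive, it eventually decreases to zero. Once $\epsilon(\rho)<1$, we have $P\le\epsilon(\rho)Q$ on the whole fiber. ∎

### E.3 Proof of Lemma 3

Let $m(y,z)$ be the infimum of $\|\xi\|$ over $(x,z,\xi)\in\mathcal E_y$, with $m=\infty$ if there is no such point.

Suppose $m(y,\cdot)=0$ on an interval. For $\delta>0$ and $z$ in this interval, tamely select a point with $\|\xi\|\le\delta$. The identity $1=\langle\xi,\partial_zx\rangle$ gives $\|\partial_zx\|\ge1/\delta$. This contradicts the length bound as $\delta\to0$. So $m(y,\cdot)$ has finitely many zeros.

Where $0<m<\infty$, tamely select a point $(x(y,z),z,\xi)$ with $\|\xi\|\le2m$. Define

$$\psi(y,z)=2\int_{-\infty}^z\|\partial_zx(y,u)\|_1\,du,$$

where the integrand is taken to be zero wherever it is undefined. By (O1), the integral is a sum of a bounded number of absolute increments of coordinates of $x$, over intervals with tame endpoints. So $\psi$ is tame and bounded.

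Outside finitely many values of $z$, wherever $m<\infty$ we have $1=\langle\xi,\partial_zx\rangle\le m\,\psi_z$. This is the claim. ∎

### E.4 Proof of Lemma 4

In case (C), put $g=\dot\theta$, $A=0$ and $q=0$. In case (D), for $t\in(k\eta,(k+1)\eta)$ put

$$g=-\nabla f(\theta(t)),\qquad A=\int_{k\eta}^t\nabla^2f(\theta(\tau))\,d\tau.$$

In both cases $\dot\theta-g=A\dot\theta$, where $A$ is symmetric and $\|A\|\le q$. By (O4),

$$-\frac d{dt}f(\theta(t))=\langle g,\dot\theta\rangle\ge(1-q)\|\dot\theta\|^2\ge\frac{1-q}4\|g\|^2.\tag{19}$$

So the path is constant between any two visits to the origin. An unbounded path therefore eventually avoids the origin.

Write $r\dot\theta=\alpha\omega+\beta$ with $\beta\perp\omega$, and put $h=r^{-2}$. Then (4) holds, and

$$(\alpha-a)\omega+(\beta-b)=A(\alpha\omega+\beta).$$

Since $A$ is symmetric, (5) follows once we show that $\|A\omega\|\le\epsilon_0(\rho)$. This is trivial in case (C).

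In case (D), let $\Gamma$ bound the initial loss. Integrating (19) over one step gives $\|\dot\theta\|\le G$, where $G^2=(\Gamma-\inf f)/(\eta(1-q))$. The path therefore lies in the tame set

$$\mathcal E=\{\theta:\ \eta\|\nabla^2f(\theta)\|\le q,\ \|\nabla f(\theta)\|\le2G\}.$$

Along a section $\theta=e^\rho\omega$ of $\mathcal E$, we have $(\nabla f)'=e^\rho\,\nabla^2f\,(\omega+\omega')$. Hence

$$\|\nabla^2f\,\omega\|\le e^{-\rho}\|(\nabla f)'\|+\eta^{-1}\|\omega'\|.$$

Lemma 2 with $w=(\nabla f,\omega)$ gives a negligible $\epsilon$ such that $\|\nabla^2f(\theta)\omega\|\le\epsilon(\rho)$ on $\mathcal E$, for large $\rho$.

Each step has length at most $\eta G$. For large $\rho$, every point of the current step therefore has log-norm at least $\rho-1$ and direction within $2\eta Ge^{-\rho}$ of $\omega$. Thus

$$\|A\omega\|\le\eta\,\epsilon(\rho-1)+2\eta Ge^{-\rho}=:\epsilon_0(\rho).$$

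This function is negligible and depends only on $f$, $\Gamma$, $\eta$ and $q$. ∎
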